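# The exact alphabet cost of learning in varieties of the form V∗LI from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

García and Ruiz infer the languages of $\mathbf V*\mathbf{LI}_k$ over $q$ symbols by running a learner for $\mathbf V$ on an alphabet that contains the $q^k$ segments of length $k$. We show that no reduction valid for all varieties of finite monoids can use fewer than $q^k$ symbols. Let $q,k\ge 2$. Identifiability from positive data of $\mathbf V$ over $q^k$ symbols implies that of $\mathbf V*\mathbf{LI}_k$ over $q$ symbols, which in turn implies that of $\mathbf V$ over $q^k-q^{k-1}$ symbols. Both numbers are optimal. For every $d$ with $q^k-q^{k-1}\le d<q^k$ we construct two finitely based varieties of $\mathcal J$-trivial monoids, both identifiable over $d$ symbols and not over $d+1$, such that the product with $\mathbf{LI}_k$ is identifiable over $q$ symbols for exactly one of them. The same two numbers are optimal for bounds on sample size that hold for all varieties generated by one finite monoid.

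*Keywords:* Grammatical inference; Varieties of languages; Avoidable patterns; De Bruijn graphs

## 1. Introduction

A learner that receives only words of a language is never told that a hypothesis is too large. For this reason the regular languages cannot be identified in the limit from positive data [11]. Angluin [1] determined which indexed families can, and algorithms are known for the $k$-reversible languages [2], the $k$-testable languages in the strict sense [10] and many others.

García and Ruiz [9] observed that several of these algorithms follow one scheme. To learn in $\mathbf V*\mathbf{LI}_k$, one replaces each word by the sequence of its segments of length $k$, learns in the base variety $\mathbf V$, and returns to the original alphabet with a cascade product. The price is that an alphabet of $q$ symbols becomes one of $q^k$ symbols, plus some padding symbols.

There are reasons to expect that this price can be lowered. Consecutive segments overlap, so the base learner only sees walks of a de Bruijn graph, in which a symbol has just $q$ possible successors. For varieties of groups there is indeed a saving, since the fundamental group of that graph has $q^k-q^{k-1}+1$ generators.

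This paper determines how much can be saved in general. Call *range* of a variety of finite monoids the largest alphabet size over which its languages are identifiable. For $q,k\ge2$, Theorem 14 says exactly what the range tells us:

| Range $d$ of $\mathbf V$ | Is $\mathbf V*\mathbf{LI}_k$ identifiable over $q$ symbols? |
|---|---|
| $d\ge q^k$ | always |
| $q^k-q^{k-1}\le d<q^k$ | both answers occur, for each such $d$ |
| $d<q^k-q^{k-1}$ | never |

The first and last rows are easy, and the work lies in the middle one. Its negative examples defeat every learner, whether or not it uses cascade products. They are defined by finitely many identities, and their products with $\mathbf{LI}_k$ recognize only languages of dot-depth at most one. Theorem 16 gives the corresponding result for sample sizes. Theorem 17 gives the least alphabet for every complete, strongly connected sequential machine with at least two input symbols.

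Earlier general results give sufficient conditions for learning. Among them are the preservation of finite elasticity by finite-valued relations [14], function distinguishable languages [8] and lattice-structured hypothesis spaces [12]. We know of no earlier lower bound for the alphabet in the reduction of [9]. The closest quantitative work is that of Tan and Shallit [23]. They show that the number of sets of segments of length $k$ of circular binary words lies between $2^{2^{k-1}}$ and $10^{2^{k-2}}$. This concerns the single variety $\mathbf J_1$. We borrow their use of a Hamiltonian cycle for the last row of the table.

Our examples come from avoidable patterns. The passage from avoidance to infinite finitely generated semigroups goes back to Morse and Hedlund [17] and is developed in [4,21]. It is known that avoidability depends on the size of the alphabet [3], and Currie [7] studied the graphs whose walks can avoid squares. Here we need to compare two graphs with respect to all varieties at once. Proposition 5 and Theorem 11 reduce this to the existence of a single morphism, and two dimension arguments then give the exact numbers.

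## 2. Definitions and notation

This section fixes the notation and turns identifiability into a question about walks. For background see [15,19].

### 2.1. Words and graphs

The empty word is $\varepsilon$. If $x=uvw$, then $v$ is a *segment* of $x$. The words $uv$ and $vu$ are *conjugate*. The vector $[x]$ lists the number of occurrences of each symbol in $x$. Morphisms between free monoids may erase symbols.

A *graph* $G$ is finite and directed, and may have loops and parallel edges. Its sets of vertices and edges are $Q_G$ and $E_G$. A *walk* is a word over $E_G$, possibly empty, in which every edge starts where the preceding one ends. The set of walks is $W(G)$. A *closed walk* is a nonempty walk that ends where it starts. It is a *cycle* if its edges start at distinct vertices.

Strongly connected graphs are assumed to have at least one edge. In such a graph, any finitely many walks are segments of one closed walk. Moreover, the vectors $[w]$ of the closed walks span a rational space $Z(G)$ with

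$$\dim Z(G)=|E_G|-|Q_G|+1 \tag{1}$$

(see [6]).

The graph $R_d$ has one vertex and $d\ge1$ loops, so its walks are all the words over $d$ symbols. Throughout, $A$ is an alphabet of $q\ge2$ symbols. The *de Bruijn graph* $B(q,k)$ has vertices $A^{k-1}$ and edges $A^k$, and each edge goes from its prefix of length $k-1$ to its suffix of length $k-1$.

For $|x|\ge k$, let $\sigma_k(x)$ be the sequence of the segments of length $k$ of $x$. The words $\sigma_k(x)$ are exactly the nonempty walks of $B(q,k)$.

### 2.2. Monoids and varieties

A *variety* is a class of finite monoids closed under division and finite direct products. We call it *finitely based* if it consists of all the finite monoids that satisfy some finite set of identities between words. The languages over $B$ recognized by monoids of $\mathbf V$ form a Boolean algebra $\mathcal L_{\mathbf V}(B^*)$.

We write $u\equiv_{\mathbf V}v$ if every monoid of $\mathbf V$ satisfies the identity $u=v$. This relation is a congruence on each free monoid and is preserved by morphisms. Let $N_{\mathbf V}(G)$ be the number, possibly infinite, of its classes in $E_G^*$ that contain a walk of $G$. This number is monotone in $\mathbf V$. It is finite if $\mathbf V$ is generated by one finite monoid.

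For a word $w$, the finite monoid $M(w)$ consists of the segments of $w$ and a zero. The product of two segments is their concatenation if that is a segment of $w$, and zero otherwise. This is the classical construction of [17,21].

### 2.3. Inference and learning in the limit

A family is *identifiable* if some learner, on every enumeration of every nonempty member $L$, converges to a description of $L$. Every nonempty member $L$ of an identifiable family has a finite nonempty subset $T$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$ [1]. This holds even if the learner is not computable [13]. The following consequence is standard.

**Proposition 1.** *A Boolean algebra $\mathcal B$ of regular languages over $B$ is identifiable if and only if it is finite.*

**Proof.** Suppose that $\mathcal B$ is identifiable, and take $T$ as above for $L=B^*$. If two members agree on $T$, the complement of their symmetric difference contains $T$, so they are equal. Hence $|\mathcal B|\le2^{|T|}$. Conversely, a finite algebra is identified by outputting the union of the atoms that meet the sample. □

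The *sample size* $s(\mathcal B)$ is the number of atoms of $\mathcal B$ if $\mathcal B$ is finite, and $\infty$ otherwise. The learner just described needs one word from each atom of the target.

No learner has smaller characteristic samples in the worst case. Suppose that each nonempty $L\in\mathcal B$ has a finite nonempty $C_L\subseteq L$ such that the learner outputs $L$ on every sample $S$ with $C_L\subseteq S\subseteq L$. If $C_{B^*}$ missed an atom, with complement $L$, then the sample $C_{B^*}\cup C_L$ would force two different outputs.

We write $s_{\mathbf V}(d)$ for the sample size of $\mathcal L_{\mathbf V}(B^*)$ when $|B|=d$. The *range* $\rho(\mathbf V)\in\{0,1,\dots,\infty\}$ is the supremum of the $d$ for which $s_{\mathbf V}(d)$ is finite.

### 2.4. Varieties of the form V∗LI

We use Straubing's description by congruences [22], indexed as in [9, Definition 3].

**Definition 2.** Let $\eta:(A^k)^*\to M$ be a morphism with $M\in\mathbf V$. Write $x\sim_\eta y$ if $x=y$, or if the following conditions hold:

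- $|x|,|y|\ge k$;
- $x$ and $y$ have the same prefix and the same suffix of length $k-1$;
- $\eta(\sigma_k(x))=\eta(\sigma_k(y))$.

The family $\mathcal L_k(\mathbf V,A)$ of *languages of $\mathbf V*\mathbf{LI}_k$ over $A$* consists of the languages saturated by some $\sim_\eta$.

This is a Boolean algebra of regular languages. The padding symbols in the transducer of [9] only record the prefix of length $k-1$, so they are not needed here.

**Proposition 3.** *For every variety $\mathbf V$ and all $d,k\ge1$, we have $s_{\mathbf V}(d)=N_{\mathbf V}(R_d)$ and*

$$N_{\mathbf V}(B(q,k))\le s(\mathcal L_k(\mathbf V,A))\le q^{2k-2}N_{\mathbf V}(B(q,k))+q^k .$$

**Proof.** A Boolean algebra of languages is finite exactly when the relation "belonging to the same members" has finite index, and then the classes of that relation are the atoms. For $\mathcal L_{\mathbf V}(B^*)$ the relation is $\equiv_{\mathbf V}$.

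For $\mathcal L_k(\mathbf V,A)$, each word shorter than $k$ forms a class, and there are between $1$ and $q^k$ such words. Two longer words are related if and only if they have the same prefix and suffix of length $k-1$ and their images under $\sigma_k$ are $\equiv_{\mathbf V}$-equivalent. Both inequalities follow. □

In particular, $s_{\mathbf V}(d)$ is nondecreasing in $d$, and $\mathcal L_k(\mathbf V,A)$ is identifiable if and only if $N_{\mathbf V}(B(q,k))$ is finite.

## 3. The general method

We first describe a simple way to transfer finiteness from one graph to another. We then prove that it is the only way that works for all varieties.

### 3.1. Coverings

**Definition 4.** A graph $G$ *covers* a graph $H$ if there is a morphism $\varphi:E_G^*\to E_H^*$ such that every walk of $H$ is a segment of $\varphi(w)$ for some $w\in W(G)$.

We do not require $\varphi$ to send walks to walks. Composition of morphisms shows that covering is transitive.

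**Proposition 5.** *If $G$ covers $H$, there is a constant $c$ such that $N_{\mathbf V}(H)\le c\,N_{\mathbf V}(G)$ for every variety $\mathbf V$. If the morphism sends each edge to an edge or to $\varepsilon$, one can take $c=1$.*

**Proof.** Let $\ell\ge1$ bound the lengths $|\varphi(e)|$. Every walk of $H$ has the form $x\varphi(w)y$ with $w\in W(G)$ and $|x|,|y|<\ell$. Its class is determined by $x$, $y$ and the class of $w$. □

**Proposition 6.** *Let $G$ cover $H$ by $\varphi$, and let $u$ be a closed walk of $H$. There is a closed walk $w$ of $G$ such that $\varphi(w)$ is a positive power of a conjugate of $u$.*

**Proof.** Take $w_r\in W(G)$ and an occurrence of $u^r$ in $\varphi(w_r)$. The images of consecutive prefixes of $w_r$ differ in length by a bounded amount. So the number of distinct positions of this occurrence at which such an image ends tends to infinity with $r$.

For large $r$ there are therefore two prefixes that end at the same vertex and whose images end at distinct positions of the occurrence, congruent modulo $|u|$. The part of $w_r$ between them is the required walk. □

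### 3.2. Patterns that separate two graphs

In this subsection $G$ has a cycle, $H$ is strongly connected, and $G$ does not cover $H$. Put $m=|E_G|$ and $h=|Q_H|$. The graph $H$ is not a single cycle. Otherwise we could cover it by sending one edge of a cycle of $G$ to the cycle of $H$ and erasing the other edges.

Give each edge $e$ of $H$ the weight $\mu(e)=1/j$, where $j$ is the out-degree of its origin, and extend $\mu$ multiplicatively to words. The walks of a given length from a given vertex have total weight $1$. For a set $X$ of words and $t\ge1$, let

$$\mu_t(X)=\sum_{u\in X}\mu(u)\,t^{|u|}.$$

We need two estimates. First, a walk of length $h$ contains a cycle. Some vertex of that cycle has out-degree at least $2$, because $H$ is strongly connected and is not itself a cycle. Hence

$$\mu(u)\le 2^{-\lfloor |u|/h\rfloor}\qquad(u\in W(H)). \tag{2}$$

Second, let $z$ be a nonempty walk, and let $S(z)$ be the set of walks of $H$ that do not have $z$ as a segment. Put $r=h+|z|$. From each vertex there is a walk of length $r$ that contains $z$, and its weight is at least $\delta=|E_H|^{-r}$. The members of $S(z)$ of length $j$ that start at a given vertex therefore weigh at most $(1-\delta)^{\lfloor j/r\rfloor}$ in total. Hence

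$$\mu_t(S(z))<\infty\quad\text{for all } t>1 \text{ close enough to } 1. \tag{3}$$

Every morphism misses some walk of $H$, but that walk depends on the morphism. The next proposition gives a bound that does not.

**Proposition 7.** *There are $t>1$ and $C$ such that, for every morphism $\varphi:E_G^*\to E_H^*$,*

$$\mu_t\big(\varphi(W(G))\cap W(H)\big)\le C .$$

**Proof.** Fix an integer $L\ge0$. There are finitely many morphisms $\psi$ with $|\psi(e)|\le L$ for all $e$, and none of them is a covering. Since $H$ is strongly connected, there is a single nonempty walk $z_L$ that is not a segment of $\psi(w)$ for any such $\psi$ and any $w\in W(G)$.

By (3), choose $t_L$ with $1<t_L\le2^{1/(2h)}$ such that $c_L=\mu_{t_L}(S(z_L))$ is finite. By (2), every walk $x$ satisfies $\mu(x)t_L^{|x|}\le2^{1-|x|/(2h)}$. So there is an integer $L'>L$ such that

$$\mu(x)\,t_L^{|x|}\le\frac1{2mc_L}\qquad\text{for all } x\in W(H) \text{ with } |x|>L'. \tag{4}$$

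Define $L_0=0$ and $L_{i+1}=L_i'$ for $0\le i\le m$. Let $t$ be the minimum of the $t_{L_i}$, and $C$ the maximum of the $2c_{L_i}$, over $0\le i\le m$.

Now let $\varphi$ be arbitrary. There are $m$ edges and $m+1$ disjoint intervals $(L_i,L_{i+1}]$, so one of these intervals, say $(L,L']$, contains no length $|\varphi(e)|$. Call $e$ *long* if $|\varphi(e)|>L'$. Let $X$ be the set of those images of long edges that are walks of $H$. By (4), $\mu_{t_L}(X)\le1/(2c_L)$.

Suppose that $w\in W(G)$ and $\varphi(w)\in W(H)$, and cut $w$ at its long edges. On each remaining piece, $\varphi$ agrees with the morphism obtained from it by erasing the long edges, and that morphism has edge images of length at most $L$. The image of the piece thus lies in $S=S(z_L)$. Consequently $\varphi(w)\in S(XS)^j$ for some $j\ge0$. Since $u\mapsto\mu(u)t_L^{|u|}$ is multiplicative and $t\le t_L$, the quantity to be bounded is at most

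$$\sum_{j\ge0}c_L\big(\mu_{t_L}(X)\,c_L\big)^j\le2c_L\le C .\qquad\square$$

**Definition 8.** An *$n$-fold pattern* is a closed walk of $G$ in which every edge that occurs does so at least $n$ times. We denote by $Y_n$ the set of nonempty walks of $H$ of the form $\varphi(p)$, where $p$ is an $n$-fold pattern and $\varphi$ is any morphism.

The following is a version for graphs of a familiar fact about words (see [18, Section 5]).

**Proposition 9.** *For every $n$, every sufficiently long walk of $G$ has an $n$-fold pattern as a segment.*

**Proof.** Otherwise König's lemma gives an infinite walk without such a segment. From some point on, this walk uses only edges that occur infinitely often, and it visits some vertex infinitely often. The part between two sufficiently distant visits after that point is an $n$-fold pattern. □

To avoid these patterns in $H$ we use a weighted form of the counting method of [5,16,18,20], which originates in work of Golod. Proposition 7 supplies the estimate that it needs.

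**Proposition 10.** *For every sufficiently large $n$, the graph $H$ has walks of every length with no segment in $Y_n$.*

**Proof.** Take $t$ and $C$ from Proposition 7, and put $\theta=\sqrt t$ and $\|\varphi\|=\sum_e|\varphi(e)|$.

Let $u=\varphi(p)\in Y_n$. We may assume that $\varphi$ erases the edges that do not occur in $p$. Then $\|\varphi\|\ge1$ and $|u|\ge n\|\varphi\|$, so $\theta^{|u|}\le t^{|u|}\theta^{-n\|\varphi\|}$. If $\theta^n>|E_H|$, summing over all morphisms gives

$$\mu_\theta(Y_n)\le C\sum_{\|\varphi\|\ge1}\theta^{-n\|\varphi\|}=C\Big(\big(1-|E_H|\theta^{-n}\big)^{-m}-1\Big).$$

The right side tends to $0$. Hence $\mu_\theta(Y_n)\le\theta-1$ for all large $n$.

Fix such an $n$ and a vertex $v$. Call a walk from $v$ *good* if it has no segment in $Y_n$. Let $a_j$ be the total weight of the good walks of length $j$, so that $a_0=1$. We show by induction that $a_{j+1}\ge a_j/\theta$.

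The extensions by one edge of the good walks of length $j$ have total weight $a_j$. An extension that is not good has the form $xu$, with $u\in Y_n$ and $x$ good. By the induction hypothesis, $a_{j+1-|u|}\le\theta^{|u|-1}a_j$. Therefore

$$a_j-a_{j+1}\le\sum_{u\in Y_n,\ |u|\le j+1}\mu(u)\,a_{j+1-|u|}\le\frac{a_j}{\theta}\,\mu_\theta(Y_n)\le a_j-\frac{a_j}{\theta}.$$

This proves the claim, and so $a_j>0$ for all $j$. □

### 3.3. The separating variety

Propositions 9 and 10 lead to a converse of Proposition 5.

**Theorem 11.** *Let $G$ be a graph with a cycle. Let $H_1,\dots,H_r$ be strongly connected graphs, none of them covered by $G$. There is a finitely based variety $\mathbf V$ of $\mathcal J$-trivial monoids such that*

$$N_{\mathbf V}(G)<\infty\qquad\text{and}\qquad N_{\mathbf V}(H_i)=\infty\quad(1\le i\le r).$$

*Moreover, for each $i$, the numbers $N_{\mathbf U}(H_i)$ are unbounded as $\mathbf U$ runs through the subvarieties of $\mathbf V$ generated by one finite monoid.*

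**Proof.** Choose $n$ so that Proposition 10 holds for all the $H_i$, and let $\gamma$ be a cycle of $G$. By Proposition 9, choose $\ell\ge(n+1)|\gamma|$ such that every walk of $G$ of length $\ell$ contains an $n$-fold pattern. Let $P$ be the finite set of $n$-fold patterns of length at most $\ell$.

Regard the edges of $G$ as variables, let $y$ be a further variable, and define $\mathbf V$ by the identities

$$p^2=p,\qquad py=yp\qquad(p\in P). \tag{5}$$

*Finiteness on $G$.* A walk of length at least $\ell$ has the form $upv$ with $p\in P$. It is equivalent to $puv$, and $uv$ is a shorter walk because $p$ is closed. We repeat this step, and use that the members of $P$ commute and are idempotent. Every walk is then equivalent to a product of distinct members of $P$, in a fixed order, followed by a walk of length less than $\ell$. Hence $N_{\mathbf V}(G)<\infty$.

*Infiniteness on $H_i$.* Let $w$ be a walk of $H_i$ with no segment in the corresponding set $Y_n$. Consider a pattern $p\in P$ and an assignment of its variables in $M(w)$. If some variable receives $0$, then $p$ takes the value $0$. Otherwise the assignment defines a morphism $\varphi$. If $\varphi(p)=\varepsilon$, the value is $1$. If not, $\varphi(p)$ is not a segment of $w$, since it would then belong to $Y_n$, and the value is again $0$.

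So $p$ only takes the values $0$ and $1$, and $M(w)$ satisfies (5). Let $\mathbf U\subseteq\mathbf V$ be generated by $M(w)$. The prefixes of $w$ are distinct in $M(w)$, so

$$N_{\mathbf V}(H_i)\ge N_{\mathbf U}(H_i)\ge|w|+1 .$$

By Proposition 10, $|w|$ can be arbitrarily large.

*$\mathcal J$-triviality.* Both $\gamma^n$ and $\gamma^{n+1}$ belong to $P$. Let $M\in\mathbf V$, and assign $x\in M$ to one edge of $\gamma$ and $1$ to the others. Then $x^n$ and $x^{n+1}$ are central idempotents. An element has only one idempotent power, so $x^n=x^{n+1}$ and $M$ is aperiodic.

For $x,y\in M$ put $e=(xy)^n$. In the finite monoid $eM$, whose identity is $e$, we have $(ex)(ey)=e$. So $ex$ and $ey$ are units of $eM$, and aperiodicity gives $ex=ey=e$. Thus $(xy)^nx=(xy)^n=y(xy)^n$, and $M$ is $\mathcal J$-trivial [19]. □

Hence a graph $G$ with a cycle covers a strongly connected graph $H$ if and only if $N_{\mathbf V}(G)<\infty$ implies $N_{\mathbf V}(H)<\infty$ for every variety $\mathbf V$.

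## 4. Applications

### 4.1. Smallest alphabet that covers a graph

A covering may represent a long walk by a single symbol. The next proposition shows that this saves nothing when every vertex branches in both directions.

**Proposition 12.** *Let $H$ be strongly connected, with all in-degrees and out-degrees at least $2$. Then $R_d$ covers $H$ if and only if $d\ge|E_H|$.*

**Proof.** If $d\ge|E_H|$, map the symbols onto the edges. Conversely, let $R_d$ cover $H$ by $\varphi$.

Form a graph $K$ on the vertices of $H$. For each symbol $b$ such that $\varphi(b)$ is a nonempty walk of $H$, give $K$ an edge $b$ with the same origin and end as that walk. For a closed walk $u$ of $H$, Proposition 6 gives a word whose image is a positive power of a conjugate of $u$. After deleting the erased symbols, this word is a closed walk $w$ of $K$, and $u$ is a segment of $\varphi(w^2)$.

It follows that some strongly connected component $K'$ of $K$ covers $H$ by $\varphi$. Otherwise each component would miss some walk, and we could take $u$ containing all the missed walks. This is impossible, since $w^2$ lies in one component. Let $T$ be the vertex set of $K'$.

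To each closed walk $u$ of $H$ we associate a vector $\Phi(u)$ with two kinds of coordinates:

- for each edge of $H$, its number of occurrences in $u$;
- for each walk $eg$ of length $2$ whose middle vertex is outside $T$, its number of occurrences in $u$ read cyclically.

The vector $\Phi(u)$ is invariant under conjugation, and $\Phi(u^j)=j\Phi(u)$. Let $U$ be the rational span of these vectors. We estimate its dimension in two ways.

Let $w$ be a closed walk of $K'$. In $\varphi(w)$, read cyclically, the images of consecutive edges meet at vertices of $T$. Every counted occurrence thus lies inside the image of one edge, so $\Phi(\varphi(w))$ is a fixed linear function of $[w]$. By Proposition 6 applied to $K'$, these vectors span $U$. By (1),

$$\dim U\le\dim Z(K')\le d-|T|+1 . \tag{6}$$

On the other hand, the projection on the first kind of coordinates maps $U$ onto $Z(H)$. Let $v\notin T$. Choose distinct edges $e_1,e_2$ that enter $v$ and distinct edges $g_1,g_2$ that leave it. For $i=1,2$, choose a closed walk $u_i$ that begins with $g_i$ and ends with $e_i$. The vector

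$$\Phi(u_1u_2)-\Phi(u_1)-\Phi(u_2)$$

has entries $1$ at $e_1g_2$ and $e_2g_1$, entries $-1$ at $e_1g_1$ and $e_2g_2$, and zeros elsewhere. It is a nonzero vector in the kernel of the projection, and different vertices $v$ give vectors with disjoint supports. Hence

$$\dim U\ge\big(|E_H|-|Q_H|+1\big)+\big(|Q_H|-|T|\big)=|E_H|-|T|+1 .$$

Together with (6), this gives $d\ge|E_H|$. □

### 4.2. Largest alphabet covered by a graph

**Proposition 13.** *Let $G$ be strongly connected, with two vertex-disjoint cycles, and put $D=|E_G|-|Q_G|$.*

1. *If $G$ covers $R_d$, then $d\le D$.*
2. *If $G$ has a Hamiltonian cycle, it covers $R_D$ by a morphism that sends each edge to a symbol or to $\varepsilon$.*

**Proof.** (1) Let $\varphi$ be a covering and let $b_1,\dots,b_d$ be the symbols. The morphism induces a linear map $\pi:Z(G)\to\mathbb Q^d$ with $\pi[w]=[\varphi(w)]$.

By Proposition 6, for each $i$ some closed walk has its image in $b_i^+$. The vector of a closed walk is a sum of vectors of cycles, so some cycle $\gamma_i$ has $\varphi(\gamma_i)\in b_i^+$. Thus $\pi$ is onto, and $d\le D+1$ by (1).

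Suppose that $d=D+1$, so that $\pi$ is bijective. For every closed walk $w$ we then have

$$[w]=\sum_i\lambda_i[\gamma_i],$$

where $\lambda_i\ge0$, and $\lambda_i>0$ exactly when $b_i$ occurs in $\varphi(w)$. In particular every cycle contains all the edges of some $\gamma_i$, and is therefore conjugate to it. So we may take the two disjoint cycles to be $\gamma_i$ and $\gamma_j$, with $i\ne j$.

Apply Proposition 6 to $u=b_ib_j$. We obtain a closed walk whose edges are exactly those of $\gamma_i$ and $\gamma_j$. This is impossible, because these cycles have no vertex in common.

(2) Following the idea of [23], erase the edges of the Hamiltonian cycle and send the other $D$ edges to distinct symbols. Any sequence of those edges can be joined into a walk along the cycle. □

### 4.3. Identifiability of V∗LI_k

For $k\ge2$, the graph $B(q,k)$ is strongly connected and all its in-degrees and out-degrees are $q$. For distinct $a,b\in A$, the loops $a^k$ and $b^k$ are vertex-disjoint. An Eulerian circuit of $B(q,k-1)$ gives a Hamiltonian cycle of $B(q,k)$. Propositions 12 and 13 therefore yield

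$$R_d \text{ covers } B(q,k)\iff d\ge q^k,\qquad B(q,k)\text{ covers } R_d\iff d\le q^k-q^{k-1}. \tag{7}$$

**Theorem 14.** *Let $|A|=q\ge2$ and $k\ge2$.*

1. *If $\rho(\mathbf V)\ge q^k$, then $\mathcal L_k(\mathbf V,A)$ is identifiable.*
2. *If $\rho(\mathbf V)<q^k-q^{k-1}$, then $\mathcal L_k(\mathbf V,A)$ is not identifiable.*
3. *Let $q^k-q^{k-1}\le d<q^k$. There are finitely based varieties $\mathbf V$ and $\mathbf V'$ of $\mathcal J$-trivial monoids, both of range $d$, such that $\mathcal L_k(\mathbf V,A)$ is identifiable and $\mathcal L_k(\mathbf V',A)$ is not.*

**Proof.** Parts 1 and 2 follow from (7) and Propositions 1, 3 and 5.

For part 3, note that $R_d$ does not cover $R_{d+1}$, by Proposition 12, and does not cover $B(q,k)$, by (7). Theorem 11 with $G=R_d$, $H_1=R_{d+1}$ and $H_2=B(q,k)$ gives $\mathbf V'$.

Now let $G$ be the disjoint union of $R_d$ and $B(q,k)$. Neither part covers $R_{d+1}$, since $d+1>q^k-q^{k-1}$. Under any morphism each part misses some word, and $G$ misses the concatenation of the two words. So $G$ does not cover $R_{d+1}$, and Theorem 11 with $H_1=R_{d+1}$ gives $\mathbf V$. □

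Since these varieties are contained in $\mathbf J$, their products with $\mathbf{LI}_k$ are contained in the dot-depth one variety $\mathbf J*\mathbf{LI}$. The theorem also shows that learning can break down at any prescribed segment length.

**Corollary 15.** *Let $|A|=q\ge2$ and $k\ge1$. There is a finitely based variety $\mathbf V$ of $\mathcal J$-trivial monoids such that $\mathcal L_j(\mathbf V,A)$ is identifiable if and only if $j\le k$.*

**Proof.** Take the variety $\mathbf V'$ of Theorem 14 for the length $k+1$ and $d=q^{k+1}-1$. For $j\le k$, the graph $B(q,j)$ has at most $d$ edges, so the family is identifiable. For $j=k+1$ it is not, by construction. For $j\ge k+2$ we have $q^j-q^{j-1}\ge q^{k+1}>d$, and part 2 applies. □

#### 4.3.1. Example

For $q=k=d=2$, a variety $\mathbf V'$ can be obtained directly from Thue's theorems (see [15]). Define it by $x^2=x^3$ and $x^2y=yx^2$.

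Every binary word of length $4$ contains $aa$, $bb$, $abab$ or $baba$, and these words represent central idempotents. There are seven square-free binary words, so $s_{\mathbf V'}(2)\le 7\cdot2^4$. The monoid $M(w)$ belongs to $\mathbf V'$ whenever $w$ is square-free. There are arbitrarily long square-free ternary words, so the range is $2$.

A square in $\sigma_2(x)$ would give an overlap in $x$. Hence $\sigma_2(x)$ is square-free for every prefix $x$ of length at least $2$ of the Thue–Morse word. It follows that $\mathcal L_2(\mathbf V',\{a,b\})$ is not identifiable. Theorem 14 shows that the same failure is possible with range $3$ and impossible with range $4$.

### 4.4. Smallest samples

A variety generated by one finite monoid has infinite range, so all the families $\mathcal L_k(\mathbf V,A)$ are identifiable. The same two numbers now govern the amount of data.

**Theorem 16.** *Let $|A|=q\ge2$ and $k\ge2$. Every variety $\mathbf V$ satisfies*

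$$s_{\mathbf V}(q^k-q^{k-1})\le s(\mathcal L_k(\mathbf V,A))\le q^{2k-2}s_{\mathbf V}(q^k)+q^k .$$

*There are two sequences of varieties, each variety generated by one finite $\mathcal J$-trivial monoid, such that:*

1. *along the first, $s_{\mathbf V}(q^k-1)$ is bounded and $s(\mathcal L_k(\mathbf V,A))$ is unbounded;*
2. *along the second, $s(\mathcal L_k(\mathbf V,A))$ is bounded and $s_{\mathbf V}(q^k-q^{k-1}+1)$ is unbounded.*

**Proof.** The inequalities follow from Propositions 3 and 13 and the case $c=1$ of Proposition 5. For the sequences, use (7), the last assertion of Theorem 11, and the monotonicity of $N_{\mathbf V}(G)$ in $\mathbf V$. For the first take $G=R_{q^k-1}$ and $H_1=B(q,k)$. For the second take $G=B(q,k)$ and $H_1=R_{q^k-q^{k-1}+1}$. □

So no function of the sample size of the base case over $q^k-1$ symbols, however fast it grows, bounds the sample size of $\mathbf V*\mathbf{LI}_k$ for all these varieties.

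### 4.5. Smallest alphabet for other sequential machines

Let $\tau$ be a sequential machine with input alphabet $A$, state set $Q$, initial state $q_0$ and a total transition function $\delta$. We let it output the name of each transition it takes, so that the output alphabet is the edge set of its transition graph $H$. The output of any other machine with these transitions is a morphic image of this one.

Let $\mathcal L(\mathbf V,\tau)$ be the Boolean algebra generated by the languages $\tau^{-1}(K)$, with $K\in\mathcal L_{\mathbf V}(E_H^*)$, and the languages $\{x:\delta(q_0,x)=v\}$, with $v\in Q$. These are the languages obtained from cascade products with $\tau$.

**Theorem 17.** *Suppose that $|A|=q\ge2$ and that $H$ is strongly connected. Let $\nu$ be the number of states with exactly one incoming transition. The least $d$ such that $\mathcal L(\mathbf V,\tau)$ is identifiable for every variety of range at least $d$ is*

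$$q|Q|-\nu .$$

**Proof.** As in Proposition 3, the family is finite exactly when the walks from $q_0$ lie in finitely many classes of $\equiv_{\mathbf V}$. We first show that this forces $N_{\mathbf V}(H)<\infty$. The converse is clear.

Number the states $v_1,\dots,v_r$ by nondecreasing distance from $q_0$. Let $H_i$ be the subgraph induced by $v_i,\dots,v_r$, and let $H_{r+1}$ be empty. A shortest walk $x_i$ from $q_0$ to $v_i$ has no edge in $H_i$. If $u$ is a walk of $H_i$ from $v_i$, erasing the edges outside $H_i$ sends $x_iu$ to $u$. So these walks $u$ lie in finitely many classes.

Any other walk of $H_i$ either lies in $H_{i+1}$ or consists of a walk of $H_{i+1}$, one edge, and a walk of $H_i$ from $v_i$. Descending induction on $i$ gives $N_{\mathbf V}(H)<\infty$.

By Proposition 5 and Theorem 11, the required number is thus the least $d$ such that $R_d$ covers $H$.

Suppose that a vertex $v$ has a single incoming edge $e$. This edge is not a loop, since the graph is strongly connected and has out-degrees at least $2$. Let $H'$ be obtained by contracting $e$. Then $H$ covers $H'$ by erasing $e$. Also $H'$ covers $H$, by the morphism that sends $g$ to $ef$ with $f=g$ when $g$ leaves $v$ in $H$, and fixes the other edges. Indeed, every walk of $H$ extends to one that neither starts nor ends at $v$, and such a walk is an image.

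The contraction preserves strong connectivity and keeps all out-degrees at least $2$. The merged vertex has the in-degree of the origin of $e$, and the other in-degrees do not change. After $\nu$ contractions we therefore reach a graph with $q|Q|-\nu$ edges and all in-degrees and out-degrees at least $2$. It covers $H$ and is covered by $H$, so Proposition 12 completes the proof. □

## 5. Conclusions

As a guarantee for all varieties of finite monoids, the reduction of García and Ruiz uses the smallest possible alphabet once its padding symbols are dropped. For $q,k\ge2$, identifiability of the base case over $q^k-1$ symbols does not ensure identifiability of $\mathbf V*\mathbf{LI}_k$ over $q$ symbols, and the sample size over $q^k-1$ symbols gives no bound on the data required. In the opposite direction, exactly $q^k-q^{k-1}$ symbols can always be recovered.

These are worst-case statements, and particular varieties may allow smaller alphabets. The identities in our examples depend on $q$ and $k$, and we have not tried to make them short. Families that are not closed under Boolean operations, such as the reversible languages of [2], fall outside Proposition 1 and are not treated here.
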